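# Adversarial Examples in Random Neural Networks with General Weights: The Sharp Moment Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient step is known to produce an adversarial example for a random neural network of fixed depth, arbitrary diverging widths and general activation, provided that the weights are Gaussian. We determine how many moments can replace Gaussianity. If the derivative of the activation grows at most like $|t|^{k-1}$, then centered i.i.d. weights with a finite moment of order $2k$ suffice. For Lipschitz activations this means finite variance. No lower order suffices: with fewer moments, every point on the gradient line can have the same label, with probability bounded away from zero.

Under the same moment condition we prove that the network is asymptotically affine on a whole ball around the input. Consequently one step finds an asymptotically smallest adversarial perturbation in every $\ell_p$ norm, $2\le p\le\infty$, and we identify the limit law of its size. The proof propagates a Rademacher average of the linearization error through the layers.

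## 1 Introduction

A neural network can often be made to change its prediction by a tiny modification of its input [SZS+14]. Consider a model $f:\mathbb R^d\to\mathbb R$ with random weights, and a fixed input with $\|x\|_2=\sqrt d$. An *adversarial example* is a point $x'$ with
$$\operatorname{sign}f(x')=-\operatorname{sign}f(x),\qquad \|x'-x\|\ll\|x\|.$$
Goodfellow, Shlens and Szegedy [GSS15] attributed the phenomenon to approximate linearity of $f$. This suggests the attack
$$x^s=x-\tau s\nabla f(x),\qquad \tau=\operatorname{sign}f(x).\tag{1}$$
Its $\ell_\infty$ version, which uses only the signs of the partial derivatives, is their fast gradient sign method (FGSM).

For random networks, Daniely and Schacham [DS20] analyzed gradient attacks on ReLU networks of rapidly decreasing width. Bubeck, Cherapanamjeri, Gidel and Tachet des Combes [BCGT21] treated two-layer networks of subexponential width. Bartlett, Bubeck and Cherapanamjeri [BBC21] proved approximate linearity on a ball for multi-layer ReLU networks whose smallest width exceeds a power of the logarithm of the largest.

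The closest work to ours is that of Montanari and Wu [MW22]. They proved that (1) succeeds at any fixed depth, for arbitrary diverging widths, and for locally Lipschitz activations whose derivative is almost everywhere continuous and polynomially bounded. Their argument uses Gaussian conditioning, and it controls $f$ only along the gradient.

Later work covers convolutional networks [Dan25, DM26]. For the infinite-width limit, De Palma, Kiani and Lloyd [DKL21] gave lower bounds on the $\ell_p$ distance to the decision boundary that are sharp up to logarithms. All these results use Gaussian, or at least rotationally invariant, weight matrices.

For other weight laws, the Gaussian limit of the output at fixed inputs is well understood [Han23, BR25]. That does not settle the question, because $x^s$ depends on the weights. The universality theorem of Golikov and Yang [GY22] allows such dependence, but it concerns comparable widths, smooth nonlinearities and weights with all moments.

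This paper contributes the following.

**General weights.** The attack (1) succeeds for all the activations and widths of [MW22], and for any centered weight law with $2k$ moments, where $k$ is the growth exponent of the activation. The law may be discrete, asymmetric or heavy-tailed. For non-Gaussian weights some condition on $x$ is unavoidable, and $\|x\|_\infty=o(\sqrt d)$ is enough.

**Sharp moment condition.** For every $k\ge1$, the statement becomes false if $2k$ is replaced by a smaller number. This holds even if the step size may depend on the network.

**Linearity in all directions.** The first-order expansion of $f$ holds uniformly on balls of any fixed radius, with no relation between the widths.

**Optimality in $\ell_p$.** One step of steepest descent, including the original FGSM, attains the distance to the decision boundary up to a factor $1+o(1)$.

Section 2 states the main theorem and Section 3 proves it. Section 4 contains the converse. Four supporting lemmas are proved in the appendix.

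### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, and $e_j$ for the standard basis vectors. Limits are taken as $d\to\infty$. Convergence in probability is $\to_P$, and convergence in law is $\Rightarrow$. The variables $\varepsilon_i,\varepsilon_{ij}$ are uniform random signs, and $Z$ is a standard Gaussian variable or vector. They are independent of one another and of everything else. Constants $C,c>0$ may change from line to line and never depend on the dimensions.

## 2 Random multi-layer networks

Fix $l\ge1$ and let
$$f(x)=W_{l+1}\,\sigma(W_l\,\sigma(\cdots\sigma(W_1x)\cdots)),\qquad W_m\in\mathbb R^{d_m\times d_{m-1}}.$$
Here $d_0=d$ and $d_{l+1}=1$. The hidden widths $d_1,\dots,d_l$ tend to infinity with $d$ at arbitrary rates. Fix a real number $k\ge1$. We make three assumptions.

**(A1)** The activation $\sigma$ is locally Lipschitz and not constant. Its derivative has an everywhere defined Borel version $\sigma'$ that is continuous almost everywhere and satisfies $|\sigma'(t)|\le C_\sigma(1+|t|^{k-1})$.

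**(A2)** The matrices $W_m$ are independent. The entries of $\sqrt{d_{m-1}}\,W_m$ are i.i.d. from a fixed law $\mu_m$ with mean zero and variance one. For $m\le l$, the law $\mu_m$ has a finite absolute moment of order $2k$.

**(A3)** The input is deterministic and $\|x\|_2=\sqrt d$. Moreover $(W_1x)_1\Rightarrow G_1$, where $\sigma'$ is almost surely continuous at $G_1$, $\mathbb E\sigma(G_1)^2>0$ and $\mathbb E\sigma'(G_1)^2>0$.

Assumption (A3) holds with $G_1\sim\mathsf N(0,1)$ in two basic cases:

- for every input of norm $\sqrt d$, when $\mu_1$ is Gaussian;
- for every $\mu_1$, when in addition $\|x\|_\infty=o(\sqrt d)$, by Lindeberg's theorem.

Let $g_m\in\mathbb R^{d_m}$ be the vector of pre-activations of layer $m$ at $x$. Put
$$D_m=\operatorname{diag}(\sigma'(g_m)),\qquad J_0=I_d,\qquad J_m=D_mW_mJ_{m-1},\qquad \nabla f(x)=(W_{l+1}J_l)^\top .$$
Define recursively $\nu_{m+1}^2=\mathbb E\sigma(G_m)^2$ and $G_{m+1}\sim\mathsf N(0,\nu_{m+1}^2)$, and set
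$$\nu=\nu_{l+1},\qquad \kappa_m^2=\prod_{i=1}^m\mathbb E\sigma'(G_i)^2,\qquad\kappa=\kappa_l .$$
These constants are positive by (A1) and (A3). They are finite because $\mathbb E|G_1|^{2k}<\infty$, by Rosenthal's inequality and Fatou's lemma.

For $p\in[2,\infty]$, let $q\in[1,2]$ be the conjugate exponent. The distance to the opposite label and its linear prediction are
$$r_p=\inf\{\|v\|_p:\ \tau f(x+v)<0\},\qquad \hat r_p=\frac{|f(x)|}{\|\nabla f(x)\|_q}.$$
Let $v_p$ maximize $\langle\nabla f(x),v\rangle$ over $\|v\|_p\le1$. Thus $v_2$ is the normalized gradient, and we may take $v_\infty=\operatorname{sign}\nabla f(x)$.

**Theorem 2.1.** *Under (A1)–(A3), the following hold.*

1. *For every fixed $R>0$,*
$$\sup_{\|v\|_2\le R}\big|f(x+v)-f(x)-\langle\nabla f(x),v\rangle\big|\to_P0 .$$

2. *We have $\|\nabla f(x)\|_2\to_P\kappa$, and for every fixed $s>0$,*
$$\mathbb P(\tau f(x^s)<0)\to\mathbb P(\nu|Z|<s\kappa^2).$$
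*Given any positive sequence $\xi_d\to\infty$, there are step sizes $s_d\le\xi_d$ such that*
$$\frac{\|x^{s_d}-x\|_2}{\|x\|_2}\to_P0,\qquad \mathbb P(\tau f(x^{s_d})<0)\to1 .$$

3. *For every $p\in[2,\infty]$ and $\epsilon>0$, the sign of $f$ at $x-\tau(1+\epsilon)\hat r_pv_p$ is $-\tau$ with probability tending to one. Moreover,*
$$\frac{r_p}{\hat r_p}\to_P1,\qquad d^{1/2-1/p}\,r_p\Rightarrow\frac{\nu|Z|}{\kappa\,(\mathbb E|Z|^q)^{1/q}} .$$

**Remark 2.1.** For Gaussian weights, the last statement of claim 2 is the success guarantee of [MW22]. As there, the depth is fixed and the multi-layer success probability comes without a rate. The results of [BCGT21, BBC21] are quantitative in their narrower settings.

**Remark 2.2.** A condition on the input cannot be dropped. Take $x=\sqrt d\,e_1$, let $\mu_1$ be uniform on $\{\pm1\}$, and let $\sigma$ be smooth with $\sigma'(\pm1)=0$. Then $\nabla f(x)=0$.

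### 2.1 Proof technique

Products of operator norms are too crude here. They grow with the ratios of the widths, and heavy tails make them diverge even when the widths are equal.

We instead measure a vector-valued function $u(v)$ by
$$\mathbb E\sup_v\Big|\sum_j\varepsilon_ja_ju_j(v)\Big|,\qquad\|a\|_2=1 .$$
An independent weight matrix increases this quantity by at most a factor of two, using second moments only. A Lipschitz nonlinearity also costs a constant factor, however it depends on the weights. This is the familiar peeling argument for the Rademacher complexity of networks [BM02], with the supremum taken over inputs instead of weights.

Peeling shows only that the linearization error is bounded. To make it vanish, we use that most neurons are almost linear along any given perturbation. The exceptional neurons depend on the perturbation, so we discretize the bounded part of the weight matrix on a net and control all small sets of neurons at once. Related bounds on small sets of coordinates appear in [Men16]. The heavy-tailed part is never discretized, and is handled by a Gaussian comparison.

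When $k>1$, a neuron with a large weight may also have a large Lipschitz constant. A weight $X$ then enters as $|X|^{k-1}\cdot|X|$, and square integrability of this product is the condition in (A2). We separate the remaining dependence by the classical decoupling device of a random partition [Ver18, Section 6.1].

## 3 Proof of Theorem 2.1

For a bounded set $U\subset\mathbb R^n$, let $\gamma(U)=\mathbb E\sup_{y\in U}|\langle Z,y\rangle|$. We use the following standard results.

**(T1) Symmetrization and the contraction principle** [LT91, Lemma 6.3, Theorem 4.4]. Independent centered vectors in a separable Banach space satisfy $\mathbb E\|\sum Y_j\|\le2\mathbb E\|\sum\varepsilon_jY_j\|$. For fixed vectors $y_j$ and scalars $|a_j|\le|b_j|$, we have $\mathbb E\|\sum\varepsilon_ja_jy_j\|\le\mathbb E\|\sum\varepsilon_jb_jy_j\|$.

**(T2) Lipschitz contraction** [LT91, Theorem 4.12]. If $\chi_i$ is $\Lambda_i$-Lipschitz and $\chi_i(0)=0$, then
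$$\mathbb E\sup_{y\in U}\Big|\sum\varepsilon_i\chi_i(y_i)\Big|\le2\,\mathbb E\sup_{y\in U}\Big|\sum\varepsilon_i\Lambda_iy_i\Big| .$$

**(T3) Sub-Gaussian comparison** [Ver18, Corollary 8.6.3, Theorem 8.7.1]. If $Y$ is centered and $\|\langle Y,t\rangle\|_{\psi_2}\le K\|t\|_2$ for all $t$, then $\mathbb E\sup_U|\langle Y,y\rangle|\le CK\gamma(U)$. If an $N\times n$ matrix $A$ has independent centered entries bounded by $K$, then
$$\mathbb E\sup_U\|Ay\|_2\le CK\Big(\gamma(U)+\sqrt N\sup_U\|y\|_2\Big).$$

**(T4) Gaussian comparison** [Ver18, Theorems 7.4.1, 7.2.11]. A $\rho$-separated subset of $U$ has at most $\exp(C\gamma(U)^2/\rho^2)$ points. If one centered Gaussian process has smaller $L^2$ increments than another, then it has a smaller expected supremum.

**(T5) Moment and tail bounds.** For independent real $Y_j$ and $r\ge2$, Rosenthal's inequality [Ros70] states that
$$\mathbb E\Big|\sum Y_j\Big|^r\le C_r\Big(b^r+\sum\mathbb E|Y_j|^r\Big).$$
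Here $b^2=\sum\mathbb EY_j^2$ for centered variables, and $b=\sum\mathbb EY_j$ for nonnegative ones. For independent Banach-valued $Y_j$ with $\|Y_j\|\le\lambda$ and $\sum\mathbb E\|Y_j\|^2\le B^2$,
$$\mathbb P\Big(\big\|\textstyle\sum Y_j\big\|>\mathbb E\big\|\sum Y_j\big\|+t\Big)\le e^{-t^2/(2B^2+2\lambda t)}.$$
This is Freedman's inequality [Fre75] applied to the martingale of [LT91, Lemma 6.16].

Our first lemma describes the network at the point $x$.

**Lemma 3.1.** *For each $m\le l$, the empirical distribution of the entries of $g_m$ converges weakly, in probability, to the law of $G_m$. Furthermore $f(x)\Rightarrow\nu Z$, and for $q\in[1,2]$,*
$$d^{1/2-1/q}\|\nabla f(x)\|_q\to_P\kappa\,(\mathbb E|Z|^q)^{1/q}.$$

The proof is in Appendix A.1.

### Proof of the first claim

Let $V=\{v\in\mathbb R^d:\|v\|_2\le R\}$, and let $\|\cdot\|_V$ be the supremum norm on $V$. A *field* in $\mathbb R^n$ is a random continuous map $u:V\to\mathbb R^n$ with $u(0)=0$. Define
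$$[u]=\sup_{\|a\|_2=1}\mathbb E\Big\|\sum_j\varepsilon_ja_ju_j\Big\|_V,\qquad \Gamma(u)=\gamma\Big(\frac{u(V)}{\sqrt n}\Big),\qquad \operatorname{rad}(u)=\sup_{v\in V}\frac{\|u(v)\|_2}{\sqrt n}.$$
In $[u]$ the vector $a$ is deterministic, and the expectation is over both $u$ and the signs. The other two quantities are random variables. All three are subadditive. Writing $Z_j=\varepsilon_j|Z_j|$ for the second inequality, we have
$$\operatorname{rad}(u)\le2\Gamma(u),\qquad\mathbb E\Gamma(u)\le[u].\tag{2}$$
If $Y$ is independent of $u$ and has independent centered coordinates, then (T1) gives
$$\mathbb E\|\langle Y,u\rangle\|_V\le2[u]\,(\mathbb E\|Y\|_2^2)^{1/2}.\tag{3}$$

The next three lemmas concern a single layer. In them, $X$ is an $N\times n$ matrix with i.i.d. entries from a fixed centered law $\mu$ of variance one, and $W=X/\sqrt n$. The $\sigma$-algebra $\mathcal F$ is independent of $X$, and $u$ is an $\mathcal F$-measurable field in $\mathbb R^n$. For $K\ge1$ we split $X=X'+X''$, and accordingly $W=W'+W''$, where
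$$X'_{ij}=X_{ij}1_{\{|X_{ij}|\le K\}}-\mathbb E\big[X_{ij}1_{\{|X_{ij}|\le K\}}\big].$$
The entries of $X'$ are bounded by $2K$. Those of $X''$ have variance at most $\eta(K)^2:=\mathbb E[X_{11}^21_{\{|X_{11}|>K\}}]$, which tends to zero as $K\to\infty$.

**Lemma 3.2.**

(a) *We have $[Wu]\le2[u]$ and $[W''u]\le2\eta(K)[u]$.*

(b) *For each $i$, let $A_i$ be an event determined by $\mathcal F$ and the $i$-th row of $X$, with $\mathbb P(A_i\mid\mathcal F)\le\beta\le1$. Then*
$$\big[(1_{A_i}(Wu)_i)_{i\le N}\big]\le CK\sqrt{\beta\log(e/\beta)}\;\mathbb E\Gamma(u)+2\eta(K)[u].$$

(c) *Suppose $N\to\infty$, $[u]=O(1)$ and $\operatorname{rad}(u)\to_P0$. Then, for each fixed $K$, all of $\operatorname{rad}(Wu)$, $\operatorname{rad}(W'u)$ and $\operatorname{rad}(W''u)$ tend to zero in probability.*

The second lemma removes the neurons with large pre-activations.

**Lemma 3.3.** *Let $k>1$ and $B\ge1$, and let $\mu$ have a finite moment of order $2k$. Let $h:V\to\mathbb R^n$ be continuous and $\mathcal F$-measurable, and put $M_i=\|(Wh)_i\|_V$. Suppose that almost surely*
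$$\frac1n\sum_j\|h_j\|_V^2\le B^2,\qquad\mathbb E[M_1\mid\mathcal F]\le B .$$
*Then $\mathbb EM_1^{2k}\le C(B,k,\mu)$. Moreover, for $T\ge1$,*
$$\big[(M_i^{k-1}1_{\{M_i>T\}}(Wu)_i)_{i\le N}\big]\le\omega(T)[u],$$
*where the finite function $\omega$ depends only on $(B,k,\mu)$, and $\omega(T)\to0$ as $T\to\infty$.*

The third lemma shows that a layer creates only a negligible new error.

**Lemma 3.4.** *Suppose $N\to\infty$, $[u]=O(1)$ and $\operatorname{rad}(u)\to_P0$. Fix $L$, and let $\psi_1,\dots,\psi_N$ be $L$-Lipschitz functions vanishing at zero, which may depend arbitrarily on $\mathcal F$ and $X$. Assume that for each $\theta>0$ there is $\delta>0$ such that, with probability tending to one, all but at most $\theta N$ of them are $\theta$-Lipschitz on $[-\delta,\delta]$. Then $\Gamma(\psi(Wu))\to_P0$, where $\psi$ acts coordinatewise.*

These lemmas are proved in Appendices A.2–A.4.

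We now return to the network. Let $\mathcal F_m$ be generated by $W_1,\dots,W_m$. Put $h_0(v)=x+v$ and $h_m(v)=\sigma(W_mh_{m-1}(v))$, and define the fields
$$\Delta_m(v)=h_m(v)-h_m(0),\qquad\mathcal E_m(v)=\Delta_m(v)-J_mv .$$
We prove the following statement by induction on $m=0,\dots,l$.

**$\mathcal H_m$:**

(i) For each $\epsilon>0$ there are events $\Omega=\Omega_d\in\mathcal F_m$ such that $\limsup\mathbb P(\Omega^c)\le\epsilon$ and $[1_\Omega\Delta_m]+[1_\Omega\mathcal E_m]=O(1)$.

(ii) $\operatorname{rad}(\Delta_m)\to_P0$.

(iii) $\Gamma(\mathcal E_m)\to_P0$.

(iv) If $k>1$, then $d_m^{-1}\sum_j\|h_{m,j}\|_V^2=O_P(1)$.

The base case holds because $[\Delta_0]=R$, $\operatorname{rad}(\Delta_0)=R/\sqrt d$, $\mathcal E_0=0$ and $\|h_{0,j}\|_V=|x_j|+R$.

Assume $\mathcal H_{m-1}$. Write $W=W_m$, $n=d_{m-1}$, $N=d_m$, $\mathcal F=\mathcal F_{m-1}$ and $M_i=\|(Wh_{m-1})_i\|_V$. Fix $\epsilon>0$, and take $\Omega$ from $\mathcal H_{m-1}$(i).

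*Localization.* Shrinking $\Omega$ does not increase the seminorms in (i). By (iii), we may therefore assume that $\Gamma(\mathcal E_{m-1})\le1$ on $\Omega$. If $k>1$, note that
$$\mathbb E[M_1\mid\mathcal F]\le\|h_{m-1}(0)\|_2/\sqrt n+\mathbb E\big[\|(W\Delta_{m-1})_1\|_V\mid\mathcal F\big].$$
By (3), the last term has bounded expectation on $\Omega$. Using (iv) and Markov's inequality, we remove a further $\mathcal F$-measurable event of probability at most $\epsilon$, so that $h=1_\Omega h_{m-1}$ satisfies the hypotheses of Lemma 3.3 with $B$ independent of $d$.

Set $u=1_\Omega\Delta_{m-1}$ and $w=1_\Omega\mathcal E_{m-1}$. Bounded convergence gives $\mathbb E\Gamma(w)\to0$. Apply Lemma 3.2(b) with each $A_i$ the sure event, and let first $d$ and then $K$ tend to infinity. This gives
$$[Ww]\to0.\tag{4}$$

*The recursion.* The range of $(W\Delta_{m-1})_i$ on $V$ is a compact interval containing zero. Let $c_i$ be the projection of $\mathbb R$ onto this interval, and define
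$$\varphi_i(t)=\sigma(g_{m,i}+c_i(t))-\sigma(g_{m,i}),\qquad\psi_i(t)=\varphi_i(t)-\sigma'(g_{m,i})c_i(t).$$
Then
$$1_\Omega\Delta_m=\varphi(Wu),\qquad1_\Omega\mathcal E_m=\psi(Wu)+D_mWw .\tag{5}$$
The functions $\varphi_i$, $\psi_i$ and $t\mapsto\sigma'(g_{m,i})t$ vanish at zero and are Lipschitz with constant $2C_\sigma(1+M_i^{k-1})$.

Let $\chi$ be any of these three families, and let $T\ge1$. For $k>1$, put $\chi_i^T=\chi_i1_{\{M_i\le T\}}$. For $k=1$, put $\chi^T=\chi$ and $\omega=0$. In both cases $\chi^T_i$ is Lipschitz with constant $L_T=2C_\sigma(1+T^{k-1})$. For $y\in\{u,w\}$, (T2) and Lemma 3.3 give
$$[\chi^T(Wy)]\le2L_T[Wy],\qquad[(\chi-\chi^T)(Wy)]\le8C_\sigma\,\omega(T)[y].\tag{6}$$

*Proof of (i) and (iv).* Equations (5) and (6) with $T=1$, together with Lemma 3.2(a), prove (i) with $2\epsilon$ in place of $\epsilon$. For $k>1$ we have $\|h_{m,i}\|_V\le C(1+M_i^k)$. By Lemma 3.3, the average in (iv) then has bounded expectation on $\Omega$. Since $\epsilon$ is arbitrary, both statements follow.

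*Proof of (ii).* By Lemma 3.2(c),
$$\operatorname{rad}(\varphi^T(Wu))\le L_T\operatorname{rad}(Wu)\to_P0 .$$
By (2) and (6), the remaining part of $\varphi(Wu)$ has expected radius at most $C\omega(T)$. Let $T\to\infty$ and then $\epsilon\to0$.

*Proof of (iii).* We first check the hypothesis of Lemma 3.4 for $\psi^T$. Given $\theta>0$, let $O_\delta$ be the closure of
$$\Big\{t:\ \sup_{|t'-t|\le\delta}|\sigma'(t')-\sigma'(t)|>\theta\Big\}.$$
As $\delta\downarrow0$, these sets decrease to a set of discontinuity points of $\sigma'$. Hence $\mathbb P(G_m\in O_\delta)<\theta$ for some $\delta>0$. By Lemma 3.1 and the portmanteau theorem, with probability tending to one at most $\theta N$ entries of $g_m$ lie in $O_\delta$. For every other index, $\psi_i^T$ is $\theta$-Lipschitz on $[-\delta,\delta]$.

Lemma 3.4 now gives $\Gamma(\psi^T(Wu))\to_P0$. By (2) and (4)–(6),
$$\mathbb E\,\Gamma\big(1_\Omega\mathcal E_m-\psi^T(Wu)\big)\le C\omega(T)+o(1).$$
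Letting $T\to\infty$ and then $\epsilon\to0$ completes the induction.

Finally,
$$f(x+v)-f(x)-\langle\nabla f(x),v\rangle=W_{l+1}\mathcal E_l(v).$$
The derivation of (4) needs only finite variance and allows $N=1$. Applied to the last layer, it gives $\mathbb E[1_\Omega\|W_{l+1}\mathcal E_l\|_V]\to0$ for events with $\limsup\mathbb P(\Omega^c)\le\epsilon$. This proves the first claim.

### Proof of the second claim

Lemma 3.1 gives $\|\nabla f(x)\|_2\to_P\kappa$ and $\mathbb P(f(x)=0)\to0$. The first claim, with $R=2s\kappa$, yields
$$\tau f(x^s)=|f(x)|-s\kappa^2+o_P(1)\Rightarrow\nu|Z|-s\kappa^2 .$$
This gives the limiting success probability, which tends to one as $s\to\infty$. By a diagonal argument, the success probability tends to one along some sequence $s_d\le\min(\xi_d,d^{1/4})$. For this sequence, $\|x^{s_d}-x\|_2/\|x\|_2=O_P(d^{-1/4})$.

### Proof of the third claim

Since $1/p+1/q=1$, Lemma 3.1 shows that $d^{1/2-1/p}\hat r_p$ has the stated limit law. Consider the event on which
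$$(1+\epsilon)\,d^{1/2-1/p}\hat r_p\le R$$
and the supremum in the first claim is less than $\epsilon|f(x)|$. Its probability tends to one when first $d$ and then $R$ tend to infinity.

For $p\ge2$ we have $\|v\|_2\le d^{1/2-1/p}\|v\|_p$. So on this event every $v$ with $\|v\|_p\le(1+\epsilon)\hat r_p$ lies in $V$. Hence
$$\tau f\big(x-\tau(1+\epsilon)\hat r_pv_p\big)<|f(x)|-(1+\epsilon)|f(x)|+\epsilon|f(x)|=0 .$$
If $\epsilon<1$ and $\|v\|_p\le(1-\epsilon)\hat r_p$, Hölder's inequality gives
$$\tau f(x+v)>|f(x)|-(1-\epsilon)|f(x)|-\epsilon|f(x)|=0 .$$
Thus $|r_p/\hat r_p-1|\le\epsilon$ on the event, and the claim follows. ∎

## 4 A converse for two-layer networks

The activation $|t|^k$ satisfies (A1). It is positively homogeneous, so rescaling the weights changes neither the sign of $f$ nor the gradient line. The failure described next is therefore not caused by the normalization.

**Theorem 4.1.** *Let $k\ge1$, $0<r<2k$, $\sigma(t)=|t|^k$ and $x=(1,\dots,1)$. There are a symmetric law $\mu_1$ with finite $r$-th absolute moment and widths $d_1(d)\to\infty$ such that the two-layer network with $\mu_2$ uniform on $\{\pm1\}$ satisfies*
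$$\liminf_{d\to\infty}\mathbb P\big(f(x+s\nabla f(x))>0\ \text{ for all }s\in\mathbb R\big)>0 .$$
*If $k>1$, the law $\mu_1$ can be chosen with variance one.*

**Proof.** Choose $\alpha\in(r,2k)$, with $\alpha>2$ if $k>1$. Up to scale, $\mu_1$ will be the symmetric law with $\mathbb P(|X_{11}|>t)=t^{-\alpha}$ for $t\ge1$. Write $N=d_1$, and let $w_i$ be the $i$-th row of $X$ divided by $(Nd)^{1/\alpha}$. Then $f$ is a positive multiple of
$$F(y)=\sum_{i=1}^N\varepsilon_i|\langle w_i,y\rangle|^k .$$

Fix $d\ge2$ and let $N\to\infty$. On sets bounded away from zero, the measures $N\,\mathbb P(w_1\in\cdot)$ converge weakly to a measure carried by the coordinate axes [Res07, Section 6.5]. This measure gives mass $t^{-\alpha}/(2d)$ to the part of each half-axis beyond distance $t$. In particular $N\,\mathbb P(\|w_1\|_1>\delta)\to\delta^{-\alpha}$, and Karamata's theorem gives
$$N\,\mathbb E\big[\|w_1\|_1^{2k}1_{\{\|w_1\|_1\le\delta\}}\big]\to\frac{\alpha}{2k-\alpha}\,\delta^{2k-\alpha}.\tag{7}$$

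For $\epsilon,\delta\in(0,1/2)$, let $\Omega$ be the following event. Exactly two rows have $\ell_1$ norm above $\delta$. Both have output sign $+1$. They lie within $\ell_1$ distance $\epsilon$ of $e_j$ and of $2e_{j'}$ respectively, for some $j\ne j'$. By the Poisson limit for multinomial counts,
$$\mathbb P(\Omega)\to e^{-\delta^{-\alpha}}\,\frac{d-1}{16d}\prod_{i=1}^2\big((i-\epsilon)^{-\alpha}-(i+\epsilon)^{-\alpha}\big).$$
This limit is bounded below uniformly in $d\ge2$.

Condition on $\Omega$ and on the indices and values of these two rows. The other rows are i.i.d., conditioned to have $\ell_1$ norm at most $\delta$, and their output signs remain independent and uniform. Let $F_0$ be their contribution to $F$, and put
$$\mathcal K=\{tx+v:\ |t|\le1,\ \|v\|_2\le1\}.$$
On $\mathcal K$ we have $|\langle w_i,y\rangle|\le2\|w_i\|_1$. Apply (T2) with $\Lambda_i=k(2\|w_i\|_1)^{k-1}$ and then take second moments. With sums over the remaining rows,
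$$\mathbb E\sup_{\mathcal K}|F_0|\le2\,\mathbb E\Big|\sum\varepsilon_i\Lambda_i\langle w_i,x\rangle\Big|+2\,\mathbb E\Big\|\sum\varepsilon_i\Lambda_iw_i\Big\|_2\le C\Big(\sum\mathbb E\|w_i\|_1^{2k}\Big)^{1/2}.$$
Taking second moments gives the same bound for $\mathbb E\|\nabla F_0(x)\|_2$. By (7), we can choose $\delta=\delta(\epsilon)$, independent of $d$, so that for $N$ large the conditional probability of
$$\sup_{\mathcal K}|F_0|+\|\nabla F_0(x)\|_2\le\epsilon\tag{8}$$
is at least $1/2$.

Assume $\Omega$ and (8). Then $\nabla F(x)=ke_j+k2^ke_{j'}+O(\epsilon)$ in Euclidean norm. Here and below the implied constants depend only on $k$. If $t^2+s^2=1$, the point $tx+s\nabla F(x)$ lies in a fixed multiple of $\mathcal K$, so
$$F(tx+s\nabla F(x))=|t+ks|^k+2^k|t+k2^ks|^k+O(\epsilon).$$
The two linear forms have no common zero on the unit circle. For $\epsilon$ small enough, depending only on $k$, the right side is therefore positive on the whole circle. By homogeneity, $F(x+s\nabla F(x))>0$ for every real $s$.

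It remains to choose $d_1(d)\ge d$ large enough for each $d$. ∎

**Remark 4.1.** Theorem 4.1 uses the freedom to choose the widths. We do not claim that $2k$ is the threshold when the widths are constrained, for example to be proportional to $d$.

## A Proofs of the supporting lemmas

Throughout, $X_i$ denotes the $i$-th row of the unnormalized matrix of the layer under consideration.

### A.1 Proof of Lemma 3.1

*Uniform integrability.* For a layer $m\le l$, Rosenthal's inequality gives
$$\|\langle X_i',a\rangle\|_{L^{4k}}\le CK\|a\|_2,\qquad\|\langle X_i'',a\rangle\|_{L^{2k}}\le C\|X_{11}''\|_{L^{2k}}\|a\|_2 .$$
The factor $\|X''_{11}\|_{L^{2k}}$ tends to zero as $K\to\infty$. So the variables $|\langle X_i,a\rangle|^{2k}$ are uniformly integrable over all dimensions and all $a$ of bounded norm. By (A1) and Young's inequality, so are
$$\sigma(\langle X_i,a\rangle)^2\quad\text{and}\quad\sigma'(\langle X_i,a\rangle)^2\langle X_i,b\rangle^2\tag{9}$$
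for $a,b$ of bounded norm. In the last layer, the same argument applies to $\langle X_1,b\rangle^2$.

*Two partial derivatives.* Call an index $j$ good if $|x_j|\le d^{1/4}$. All but at most $\sqrt d$ indices are good. Take any sequence of distinct good indices $j,j'$. Let $A_m$ be the $d_m\times3$ matrix with columns
$$h_m(0),\qquad t_m=\sqrt d\,J_me_j,\qquad t'_m=\sqrt d\,J_me_{j'} .$$
We claim that for $1\le m\le l$,
$$\frac{A_m^\top A_m}{d_m}\to_P\operatorname{diag}(\nu_{m+1}^2,\kappa_m^2,\kappa_m^2),\qquad\max_i\frac{\|(A_m)_i\|_2}{\sqrt{d_m}}\to_P0,\tag{10}$$
where $(A_m)_i$ is the $i$-th row.

Given $\mathcal F_{m-1}$, the rows of $A_m$ are i.i.d. copies of $(\sigma(g),\sigma'(g)z,\sigma'(g)z')$, where $(g,z,z')$ is a row of $W_mA_{m-1}$. We first find the limit of this triple.

For $m=1$, the triple is $(\langle X_1,x\rangle/\sqrt d,X_{1j},X_{1j'})$. Deleting the terms $j,j'$ changes its first coordinate by $o_P(1)$. So it converges in law to a triple with independent coordinates, distributed as $G_1$, $\mu_1$ and $\mu_1$.

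For $m\ge2$, pass to subsequences along which (10) at level $m-1$ holds almost surely. Lindeberg's theorem shows that the conditional law of the triple converges to
$$\mathsf N\big(0,\operatorname{diag}(\nu_m^2,\kappa_{m-1}^2,\kappa_{m-1}^2)\big).$$

In both cases $\sigma'$ is almost surely continuous at the first coordinate of the limit. The continuous mapping theorem and (9) give convergence of the conditional second moments of a row of $A_m$. The weak law for uniformly integrable arrays then gives the first part of (10). The second part follows from (9) and
$$\mathbb P\Big(\max_i\|(A_m)_i\|_2>\epsilon\sqrt{d_m}\ \Big|\ \mathcal F_{m-1}\Big)\le\epsilon^{-2}\,\mathbb E\Big[\|(A_m)_1\|_2^2\,1_{\{\|(A_m)_1\|_2>\epsilon\sqrt{d_m}\}}\ \Big|\ \mathcal F_{m-1}\Big].$$
The entries of $g_m$ are conditionally i.i.d., so we also obtain the convergence of their empirical distribution.

Lindeberg's theorem in the last layer now gives
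$$\big(f(x),\sqrt d\,\partial_jf(x),\sqrt d\,\partial_{j'}f(x)\big)\Rightarrow\mathsf N\big(0,\operatorname{diag}(\nu^2,\kappa^2,\kappa^2)\big).$$
This holds for every sequence of good pairs, and hence uniformly over such pairs. Computing the mean and variance, we find for every bounded continuous $\phi$ that
$$\frac1d\sum_j\phi\big(\sqrt d\,\partial_jf(x)\big)\to_P\mathbb E\phi(\kappa Z).\tag{11}$$

*Unbounded test functions.* Put $t_{l+1}=W_{l+1}t_l$. Then
$$d\,(\partial_jf(x))^2=\prod_{m=1}^{l+1}Y_m,\qquad Y_m=\frac{\|t_m\|_2^2/d_m}{\|t_{m-1}\|_2^2/d_{m-1}},$$
with the convention $0/0=0$. Let $\bar Y_m=Y_m1_{\{\|h_{m-1}(0)\|_2^2\le Bd_{m-1}\}}$. For a large fixed $B$, all these indicators equal one with probability tending to one. They do not depend on $j$.

Given $\mathcal F_{m-1}$, the variable $\bar Y_m$ is zero or an average of variables from the uniformly integrable families above. So
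$$\mathbb E[\bar Y_m\mid\mathcal F_{m-1}]\le C,\qquad\mathbb E[\bar Y_m1_{\{\bar Y_m>T\}}\mid\mathcal F_{m-1}]\le\delta(T),$$
where $\delta(T)\to0$ is deterministic and independent of $d$ and $j$. If $\prod\bar Y_m>T^{l+1}$, then some factor exceeds $T$. Successive conditioning gives
$$\mathbb E\Big[\prod\bar Y_m\,1_{\{\prod\bar Y_m>T^{l+1}\}}\Big]\le(l+1)C^l\delta(T).$$
By truncation, (11) therefore extends to $\phi(y)=|y|^q$ for $q\in[1,2]$. This is the last assertion of the lemma. ∎

### A.2 Proof of Lemma 3.2

(a) Fix a unit vector $a$ and condition on the signs. The vector $Y=n^{-1/2}\sum_i\varepsilon_ia_iX_i$ has independent centered coordinates and $\mathbb E\|Y\|_2^2=1$. Apply (3). With $X''$ in place of $X$, the second moment is at most $\eta(K)^2$.

(b) For the part involving $W''$, remove the indicators by (T1) and use (a).

For the part involving $W'$, let $\beta_i=\mathbb P(A_i\mid\mathcal F)$, and discard the indices with $\beta_i=0$. Condition on $\mathcal F$ and on all the indicators $1_{A_i}$. The rows remain independent.

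For a unit vector $t$, we have $\mathbb E\exp(\langle X_i',t\rangle^2/(CK^2))\le2$. Conditioned on $A_i$, this expectation is at most $2/\beta_i$. By Jensen's inequality, the conditional $\psi_2$ norm of $\langle X_i',t\rangle$ is then at most $CK\sqrt{\log(e/\beta_i)}$.

The signs $\varepsilon_i$ center these variables. So the vector $\sum_i\varepsilon_ia_i1_{A_i}X_i'$ is conditionally sub-Gaussian, with constant
$$CK\Big(\sum_ia_i^21_{A_i}\log(e/\beta_i)\Big)^{1/2}.$$
Apply (T3) to the set $u(V)/\sqrt n$, and average over the indicators using Jensen's inequality. Since $\beta_i\log(e/\beta_i)\le\beta\log(e/\beta)$, the result is at most $CK\sqrt{\beta\log(e/\beta)}\,\Gamma(u)$. Taking expectations proves (b).

(c) By (T3) and (2),
$$\mathbb E[\operatorname{rad}(W'u)\mid\mathcal F]\le CK\big(\Gamma(u)/\sqrt N+\operatorname{rad}(u)\big)\to_P0 .$$
By (2) and (a), $\mathbb E\operatorname{rad}(W''u)\le4\eta(K)[u]$. Since $K$ is arbitrary, $\operatorname{rad}(Wu)\to_P0$. For fixed $K$, the remaining assertion follows from $W''=W-W'$. ∎

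### A.3 Proof of Lemma 3.3

Constants in this proof may depend on $(B,k,\mu)$. Put $b_j=\|h_j\|_V/\sqrt n$, so that $\sum b_j^2\le B^2$. Fix $\lambda\ge1$, and let $\tilde X$ be a copy of $X$ independent of everything else. Define
$$\xi_{ij}=|X_{ij}|+|\tilde X_{ij}|,\qquad\zeta_{ij}=b_j\xi_{ij}1_{\{b_j\xi_{ij}>\lambda\}},\qquad S_i=\sum_j\zeta_{ij},$$
$$H_i=\sum_jb_j|X_{ij}|1_{\{b_j|X_{ij}|>\lambda\}},\qquad Q_i=\Big\|\frac1{\sqrt n}\sum_jX_{ij}1_{\{b_j|X_{ij}|\le\lambda\}}h_j\Big\|_V .$$
Then $|M_i-Q_i|\le H_i\le S_i$.

Let $\vartheta(\lambda)^2=\mathbb E[\xi_{11}^{2k}1_{\{\xi_{11}>\lambda/B\}}]$. It tends to zero as $\lambda\to\infty$, by the moment assumption. We have $\mathbb E[S_i\mid\mathcal F]\le4B^2/\lambda$, so Rosenthal's inequality gives
$$\mathbb E[S_i^{2k}\mid\mathcal F]\le C\big(\lambda^{-2k}+\vartheta(\lambda)^2\big).\tag{12}$$
Also $\mathbb E[Q_i\mid\mathcal F]\le5B^2$, so the tail bound in (T5) gives
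$$\mathbb P(Q_i>t\mid\mathcal F)\le C_\lambda e^{-c_\lambda t}.\tag{13}$$
Taking $\lambda=1$ in (12) and (13) proves the bound on $\mathbb EM_1^{2k}$.

For the second assertion, observe that
$$M_i^{k-1}1_{\{M_i>T\}}\le\sum_{t\in\{T,2T,4T,\dots\}}(2t)^{k-1}1_{\{2Q_i>t\}}+(2H_i)^{k-1}.$$
By (T1) and the triangle inequality, we may treat these weights separately.

*The terms involving $Q_i$.* Apply Lemma 3.2(b) with $A_i=\{2Q_i>t\}$ and $K=t^2$. Use (2), (13) and $\eta(K)\le CK^{1-k}$. The total contribution is at most
$$C_\lambda[u]\sum_{t\in\{T,2T,4T,\dots\}}t^{k-1}\big(t^2e^{-c_\lambda t}+t^{2-2k}\big).\tag{14}$$
Since $k>1$, the sum is finite. For fixed $\lambda$ it tends to zero as $T\to\infty$.

*The term involving $H_i$.* Fix a unit vector $a$. We must bound
$$I=\frac1{\sqrt n}\,\mathbb E\Big\|\sum_i\varepsilon_ia_iH_i^{k-1}\sum_jX_{ij}u_j\Big\|_V .$$
We make four successive replacements, none of which decreases the expectation.

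1. By Jensen's inequality, replace $X_{ij}$ in the inner sum by $X_{ij}-\tilde X_{ij}$.
2. By (T1) for the signs $\varepsilon_i$, replace $H_i$ by $S_i$.
3. Exchanging $X_{ij}$ with $\tilde X_{ij}$ preserves the joint law and all the $S_i$. So we may replace $\varepsilon_i$ by independent signs $\varepsilon_{ij}$.
4. By (T1) for these signs, replace $X_{ij}-\tilde X_{ij}$ by $\xi_{ij}$.

For a nonnegative random array $(y_{ij})$ independent of the signs, write
$$\Phi(y_{ij})=\frac1{\sqrt n}\,\mathbb E\Big\|\sum_{i,j}\varepsilon_{ij}a_iy_{ij}u_j\Big\|_V .$$
This functional is monotone and sublinear. We have shown that $I\le\Phi(S_i^{k-1}\xi_{ij})$, and hence
$$I\le2^{k-1}\,\Phi\big(\zeta_{ij}^{k-1}\xi_{ij}\big)+2^{k-1}\,\Phi\big((S_i-\zeta_{ij})^{k-1}\xi_{ij}\big).\tag{15}$$

For the first term,
$$\zeta_{ij}^{k-1}\xi_{ij}\le B^{k-1}\xi_{ij}^k1_{\{\xi_{ij}>\lambda/B\}} .$$
The right side is an i.i.d. array independent of $u$. By (3), the first term of (15) is at most $C\vartheta(\lambda)[u]$.

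For the second term, let $P$ be an independent uniformly random subset of $[n]$, and put $S_i^P=\sum_{j\in P}\zeta_{ij}$. Fix $i,j$. By the symmetry between $P$ and its complement in $[n]\setminus\{j\}$, with probability at least $1/4$ we have both $j\notin P$ and $S_i^P\ge(S_i-\zeta_{ij})/2$. Therefore
$$(S_i-\zeta_{ij})^{k-1}\le2^{k+1}\,\mathbb E_P\big[1_{\{j\notin P\}}(S_i^P)^{k-1}\big].$$
By monotonicity and Jensen's inequality, the second term of (15) is at most
$$\frac C{\sqrt n}\,\mathbb E\Big\|\sum_{j\notin P}Y_ju_j\Big\|_V,\qquad Y_j=\sum_i\varepsilon_{ij}\tilde a_i\xi_{ij},\qquad\tilde a_i=a_i(S_i^P)^{k-1}.\tag{16}$$

Condition on $\mathcal F$, on $P$, and on the columns of $X$ and $\tilde X$ indexed by $P$. This fixes $\tilde a$. The variables $Y_j$, $j\notin P$, are then independent and symmetric. By Rosenthal's inequality, their $L^{2k}$ norms are at most $C\|\tilde a\|_2$.

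Let $\Xi_j$ be i.i.d., independent of the conditioning, with $\mathbb P(\Xi_j>t)=t^{-2k}$ for $t\ge1$. By Markov's inequality, $|Y_j|$ is stochastically dominated by $C\|\tilde a\|_2\Xi_j$. A coupling and (T1) therefore bound (16) by
$$C\,\mathbb E\bigg[\mathbb E\big[\|\tilde a\|_2\mid\mathcal F\big]\cdot\mathbb E\Big[\Big\|\frac1{\sqrt n}\sum_{j=1}^n\varepsilon_j\Xi_ju_j\Big\|_V\ \Big|\ \mathcal F\Big]\bigg].$$
We have $\mathbb E[\|\tilde a\|_2^2\mid\mathcal F]\le\mathbb E[S_1^{2k-2}\mid\mathcal F]$. By (12), the first factor thus has a deterministic bound that tends to zero as $\lambda\to\infty$. The second factor has expectation at most $C[u]$, by (3) and because $\mathbb E\Xi_1^2=k/(k-1)<\infty$.

We conclude that $I\le\delta(\lambda)[u]$, where $\delta(\lambda)\to0$ and the function $\delta$ depends only on $(B,k,\mu)$. Combine this with (14), choosing first $\lambda$ and then $T$ large. ∎

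### A.4 Proof of Lemma 3.4

We may assume $L\ge1$. Fix $K\ge1$ and $\theta\in(0,1/2)$. Choose $\delta$ so that, with probability tending to one, $\psi_i$ is $\theta$-Lipschitz on $[-\delta,\delta]$ for all $i$ outside a set $S_0$ of size at most $\theta^4N/2$.

Condition on $\mathcal F$ and put $U=u(V)/\sqrt n$. There is nothing to prove if $\Gamma(u)=0$. Otherwise, by (T4), there are a set $U_0\subset U$ and a map $\pi:U\to U_0$ with $\pi(0)=0$ such that
$$|U_0|\le e^{\theta N},\qquad\|y-\pi y\|_2\le\frac{C\,\Gamma(u)}{\sqrt{\theta N}}\quad\text{for all }y\in U .$$
We need three estimates.

*The discretization error.* Let $D=\sup_U\|X'(y-\pi y)\|_2$. By (T3),
$$\mathbb E[D\mid\mathcal F]\le CK\,\Gamma(u)/\sqrt\theta .\tag{17}$$

*Increments on the net.* For a fixed unit vector $t$ and $S\subset[N]$, independence of the rows gives
$$\mathbb P\big(\|(X't)_S\|_2^2>CK^2b\big)\le2^{|S|}e^{-b}.$$
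There are at most $e^{2\theta N}$ pairs in $U_0$. There are at most $(e/\theta^4)^{\theta^4N}\le e^{C\theta N}$ sets of size at most $\theta^4N$. By a union bound, with probability at least $1-2e^{-\theta N}$,
$$\|X'(y-y')\|_2\le CK\sqrt N\,\|y-y'\|_2,\qquad\|(X'(y-y'))_S\|_2\le CK\sqrt{\theta N}\,\|y-y'\|_2\tag{18}$$
for all $y,y'\in U_0$ and all $|S|\le\theta^4N$.

*The exceptional neurons.* For $y\in U$, let
$$S(y)=S_0\cup\big\{i:\ \max\big(|(X'y)_i|,\,|(X'\pi y)_i|,\,|(X''y)_i|\big)>\delta/2\big\}.$$
The second set has at most
$$4\delta^{-2}N\big(2\operatorname{rad}(W'u)^2+\operatorname{rad}(W''u)^2\big)$$
elements. This is $o_P(N)$ by Lemma 3.2(c). So, with probability tending to one,
$$|S(y)\cup S(y')|\le\theta^4N\quad\text{for all }y,y'\in U.\tag{19}$$

Assume (18) and (19), and put $z(y)=X'\pi y+X''y$. For $i\notin S(y)$, both $(Xy)_i$ and $z_i(y)$ lie in $[-\delta,\delta]$. Hence
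$$\big|\psi_i((Xy)_i)-\psi_i(z_i(y))\big|\le\big(\theta+L1_{\{i\in S(y)\}}\big)\,\big|(X'(y-\pi y))_i\big| .$$
Use the Cauchy–Schwarz inequality, together with $\|Z_S\|_2\le|S|^{1/4}\|Z\|_4$ and $\mathbb E\|Z\|_4\le(3N)^{1/4}$. We obtain
$$\frac1{\sqrt N}\,\mathbb E_Z\sup_U\big|\langle Z,\psi(Xy)-\psi(z(y))\rangle\big|\le3L\theta D .\tag{20}$$

Next take $y,y'\in U$, and split the coordinates according to whether they lie in $S(y)\cup S(y')$. By (18),
$$\|\psi(z(y))-\psi(z(y'))\|_2\le L\|X''(y-y')\|_2+CKL\sqrt{\theta N}\,\|\pi y-\pi y'\|_2 .$$
So the Gaussian process $\langle Z,\psi(z(y))\rangle$ has smaller increments than
$$\sqrt2\,L\langle Z,X''y\rangle+\sqrt2\,CKL\sqrt{\theta N}\,\langle Z',\pi y\rangle,$$
where $Z'$ is an independent standard Gaussian vector. The first process vanishes at $y=0$, so its expected absolute supremum is at most twice its expected supremum. By (T4),
$$\frac1{\sqrt N}\,\mathbb E_Z\sup_U|\langle Z,\psi(z(y))\rangle|\le CL\big(\Gamma(W''u)+K\sqrt\theta\,\Gamma(u)\big).\tag{21}$$

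Add (20) and (21), and use (2), (17) and Lemma 3.2(a). With probability tending to one, $\Gamma(\psi(Wu))$ is bounded by a random variable of expectation at most
$$CL\big(\eta(K)+K\sqrt\theta\big)[u].$$
This can be made arbitrarily small by choosing first $K$ large and then $\theta$ small. Markov's inequality completes the proof. ∎
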